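\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Eu}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large\textbf{A Sharp Smoothness Threshold for Unbiased Inference in
High-Dimensional Partially Observed L\'evy-Process Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how many jumps must be drawn from the L\'evy measure to compute a
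posterior expectation in a partially observed L\'evy-driven model. Let the
number of jumps larger than $u$ grow at most like $u^{-\alpha}$, and let the
model have H\"older smoothness $s\in[1,3]$. We prove that there is an unbiased
estimator whose variance and expected cost are bounded independently of the
dimension if and only if $s>\min\{\alpha/(2-\alpha),3\alpha/2\}$. Below this
threshold we find the exact order of the minimax error, with bias allowed. In
particular, for Lipschitz models, discarding the small jumps is optimal:
neither a Gaussian correction nor moment matching improves the
dimension-free rate.
\end{abstract}

\section{Introduction}

Stochastic differential equations (SDEs) driven by L\'evy processes are a
standard model for hidden signals that jump. In several dimensions the
increments of the driver can rarely be simulated, and paths are built from
individual draws from the L\'evy measure $\nu$. The work depends on the
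activity of the small jumps. We measure it by an exponent $\alpha\in(0,2)$
with $\nu(|x|>u)=\mathcal O(u^{-\alpha})$; the infimum of such exponents is
the Blumenthal--Getoor index.

Ruzayqat and Jasra \cite{RJ} remove the discretization bias from Bayesian
inference for such models. They combine the method of \cite{CFJLV} with the
multilevel Monte Carlo (MLMC) scheme of Dereich and Heidenreich \cite{DH},
which discards the small jumps. Their algorithms use $\nu$ only through tail
masses, compensators and draws of large jumps, and so apply in any dimension.
However, level $l$ costs $2^l$ and its mean square error bound is
$2^{-l(2-\alpha)/\alpha}$ at best. This gives finite variance together with
finite expected cost only for $\alpha<1$. We ask whether that restriction
belongs to their scheme or to the information it uses.

The answer depends on smoothness. Suppose that the coefficient of the SDE, the
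observation densities and the test function have H\"older smoothness
$s\in[1,3]$, where $s=1$ is the Lipschitz setting of \cite{RJ}. Put
\begin{equation}\label{eq:kappa}
\kappa=\frac{s}{\alpha}-\frac{s\wedge2}{2},\qquad\text{so that}\qquad
\kappa>\frac12\iff s>s^*(\alpha):=\frac{\alpha}{2-\alpha}\wedge\frac{3\alpha}{2}.
\end{equation}
Theorems \ref{thm:ub} and \ref{thm:minimax} establish the following.
\begin{enumerate}[(i)]
\item If $s>s^*(\alpha)$, posterior expectations have an unbiased estimator
whose variance and expected cost are bounded independently of the dimension
$d$. Smoothness $s=3$ suffices for every $\alpha<2$.
\item If $s\le s^*(\alpha)$, there is no such estimator. The worst-case second
moment times the worst-case expected number of draws grows at least like
$d^{1-2\kappa}$, and at least like $\log^2d$ when $s=s^*(\alpha)$.
\item If $s<s^*(\alpha)$, the smallest error that any algorithm can guarantee
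in all dimensions with $m$ draws is of exact order $m^{-\kappa}$.
\end{enumerate}
The lower bounds hold for the posterior mean of a binary parameter after one
binary observation. They allow unlimited computation and free access to the
moments of the small jumps up to any fixed order.

For Lipschitz functionals and $\alpha>1$, the error exponent of \cite{DH} is
$1/\alpha-1/2$, as is that of \cite{MP}. Dereich \cite{D} raises it to
$(4-\alpha)/(6\alpha)$ by a Gaussian correction, with constants that depend on
the dimension, and notes that no lower bounds are known. By (iii), that
dependence is unavoidable. In dimension one, an implementable Brownian
coupling is given in \cite{FGI}, and \cite{DL} attains the exponent $1/2$, up
to a logarithm, by simulating the small-jump increments directly. For smooth
coefficients, the weak schemes of \cite{JKMP,T} reduce the bias but do not
remove it. Lower bounds for functionals of diffusions, in a different cost
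model, are in \cite{CDMR}. We know of no earlier lower bound on the number of
jumps drawn, and of no earlier dimension-free estimator with the canonical
Monte Carlo rate for $\alpha\ge1$.

Our estimator subtracts a Taylor polynomial from each level difference. For
$s\le2$ we expand in all the new jumps at once, and for $s>2$ in one randomly
inserted jump. These two expansions give the two branches of $s^*$. We borrow
the randomized levels of \cite{M,RG}, the use of moment-matched compound
Poisson processes from \cite{T}, and the interpolation formula of \cite{HPS}.
Corrections at random times also appear in \cite{AB}. For the lower bounds we
hide a bit in the directions of the small jumps, using secret sharing by
linear codes \cite{Sh,Ma}. A small fraction of one path's worth of jumps says
nothing about the bit, but a smooth function recovers it from the sum of all
of them. The largest amplitude that our decoder can have matches the two
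Taylor remainders.

Section \ref{sec:model} gives the model and the class of algorithms. Section
\ref{sec:num} describes the approximations, Section \ref{sec:level} the level
differences and Section \ref{sec:method} the full estimator. The main theorems
are proved in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}.

\section{Partially Observed L\'evy-Process Model}\label{sec:model}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm
of a matrix or multilinear map. For $s\in[1,3]$ let $\bar s=\lceil s\rceil-1$
and
\[
\|g\|_{(s)}=\max\Big\{\max_{0\le j\le\bar s}\sup_y|\nabla^jg(y)|,\
\sup_{y\ne y'}\frac{|\nabla^{\bar s}g(y)-\nabla^{\bar s}g(y')|}{|y-y'|^{s-\bar s}}\Big\}.
\]
Thus $\|g\|_{(1)}<\infty$ means that $g$ is bounded and Lipschitz, and
$\|g\|_{(s')}\le2\|g\|_{(s)}$ for $s'\le s$. The $\mathbb L_p$ norm of a random
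variable is $\|\cdot\|_p$. For a process on $[0,n]$ we put
$\|Z\|_p=\|\sup_{t\le n}|Z_t|\|_p$. The positive constants $c,C$ may change
from line to line. They depend only on the numbers $s,\alpha,K,n,J$ fixed
below, and never on the dimensions.

\subsection{Model}

Let $X$ be an $\R^r$-valued L\'evy process with mean $bt$, L\'evy measure $\nu$
and no Brownian part. The signal in $\R^d$ solves
\begin{equation}\label{eq:sde}
dY_t=f_\theta(Y_{t-})\,dX_t,\qquad Y_0=y_0,
\end{equation}
where the parameter $\theta$ has prior $\overline\Pi$. The observation at time
$k\in\{1,\dots,n\}$ has likelihood $G_k^{(\theta)}(Y_k)$. For a test function
$\varphi$, define
\[
H_\theta(y)=\varphi(\theta,y_{1:n})\prod_{k=1}^nG_k^{(\theta)}(y_k),\qquad
\gamma^{(\theta)}(\varphi)=\E H_\theta(Y),\qquad
\gamma(\varphi)=\int\gamma^{(\theta)}(\varphi)\,\overline\Pi(d\theta).
\]
The target is the posterior expectation
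$\Pi(\varphi)=\gamma(\varphi)/\gamma(1)$. All functions are jointly measurable.
Fix $s\in[1,3]$, $\alpha\in(0,2)$, $K\ge4$ and $n\ge1$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item For all $\theta$ and $k$, the norms $\|f_\theta\|_{(s)}$,
$\|G_k^{(\theta)}\|_{(s)}$ and $\|\varphi(\theta,\cdot)\|_{(s)}$ are at most
$K$, and $G_k^{(\theta)}\ge1/K$.
\item $|b|\le K$, $\int_{|x|>1}|x|^{2s}\nu(dx)\le K$, and
$\nu(|x|>u)\le Ku^{-\alpha}$ for $0<u\le1$.
\end{enumerate}
\end{ass}

Let $\mathcal M$ be the class of all such problems, in all dimensions, and let
$\mathcal M_d$ be the subclass with $r=d$ and $d$ given. We assume neither
symmetry nor non-degeneracy. Note that $\|H_\theta\|_{(s)}\le C$ as a function
on $\R^{nd}$, and that $\gamma(1)\ge K^{-n}$.

\subsection{Access to the L\'evy Process}

For $u>0$ put
\[
\lambda(u)=\nu(|x|>u),\qquad F(u)=\int_{|x|>u}x\,\nu(dx),\qquad
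\mu_u(dx)=\frac{\I_{\{|x|>u\}}\nu(dx)}{\lambda(u)},
\]
the last when $\lambda(u)>0$. These are the inputs used in \cite{DH,RJ}. Fix an
integer $J\ge2$.

\begin{definition}\label{def:alg}
An \emph{algorithm} is a randomized procedure that knows the whole problem
except $\nu$. It may ask, free of charge, for $\lambda(u)$, $F(u)$ and the
tensors $\int_{u<|x|\le v}x^{\otimes j}\nu(dx)$, where $2\le j\le J$ and
$0\le u<v<\infty$. It may also request independent \emph{draws} from $\mu_u$,
choosing each $u$ adaptively. It stops almost surely, after $\tau$ draws, and
returns a number $T$.
\end{definition}

Our lower bounds count only $\tau$. Our upper bounds do not use the tensors,
and they count the full \emph{cost}. One unit of cost is a random draw of any
kind, a scalar or vector operation, or an evaluation of $\lambda$, $F$,
$f_\theta(y)x$, $H_\theta(y)$, or a directional derivative in $y$ of order at
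most $\bar s$ of one of the last two.

\section{Numerical Approximations}\label{sec:num}

In Sections \ref{sec:num} and \ref{sec:level} we fix $\theta$ and write $f,H$
for $f_\theta,H_\theta$. All bounds are uniform in $\theta$.

\subsection{Approximation of the L\'evy Process}

For $l\ge0$ let $\delta_l=2^{-l/\alpha}$ and $\sigma_l=2^{l/2}\delta_l$. Both
decrease geometrically, and $\delta_l\le\sigma_l\le1$. We have
\begin{equation}\label{eq:scales}
\int_{|x|\le\delta_l}|x|^2\nu(dx)\le\int_0^{\delta_l}2u\lambda(u)\,du\le C\sigma_l^2,
\qquad
2^{-l\kappa}=\begin{cases}\sigma_l^s,&s\le2,\\
2^l\delta_l^s=\sigma_l^2\delta_l^{s-2},&s\ge2.\end{cases}
\end{equation}
If $s\le2$, let $\nu_l$ be the restriction of $\nu$ to $\{|x|>\delta_l\}$. If
$s>2$, add to this restriction the image of
$\delta_l^{-2}|x|^2\I_{\{|x|\le\delta_l\}}\nu(dx)$ under
$x\mapsto\pm\delta_lx/|x|$, with a fair sign. The small jumps are then made
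larger and rarer, and their covariance is unchanged. In both cases
$\int x\,\nu_l(dx)=F(\delta_l)$.

\begin{alg}[One jump at level $l$]\label{alg:jump}\leavevmode
\begin{enumerate}
\item \textbf{Input:} $l$.
\item Sample $u\in(0,\delta_l)$ with density
$(2-\alpha)\delta_l^{\alpha-2}u^{1-\alpha}$. With probability
$1-\lambda(u)u^\alpha/K$, return $\xi_l=0$. Otherwise draw $x\sim\mu_u$.
\item \textbf{Output:} If $|x|>\delta_l$, return $\xi_l=x$. If not, return
$\xi_l=0$ when $s\le2$, and $\xi_l=\pm\delta_lx/|x|$ with a fair sign when
$s>2$.
\end{enumerate}
\end{alg}

Put $\Lambda_l=2^{l+1}K/(2-\alpha)$. The sub-probability law of $x$ in Step 2,
multiplied by $\Lambda_l$, is
\[
\Big(\delta_l^{-2}\int_0^{\delta_l\wedge|x|}2u\,du\Big)\nu(dx)
=\big(1\wedge|x|^2/\delta_l^2\big)\nu(dx).
\]
Hence $\Lambda_l\PP(\xi_l\in\cdot)=\nu_l$ away from the origin.

By a \emph{$\nu'$-process} we mean a L\'evy process with mean $bt$, L\'evy
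measure $\nu'$ and no Brownian part. A $\nu_l$-process has drift
$b-F(\delta_l)$ and jumps $\xi_l$ at rate $\Lambda_l$, so its expected cost is
at most $C2^l$. Call $\nu'$ \emph{$j$-admissible} if it equals $\nu$ on
$\{|x|>\delta_j\}$ and $\int|x|^2\nu'(dx)\le\int|x|^2\nu(dx)$. Examples are
$\nu$, the measures $\nu_l$ with $l\ge j$, and their convex combinations. All
admissible measures satisfy $\int|x|^p\nu'(dx)\le C$ for $p\in[2,2s]$.

\subsection{The Euler Scheme}

We use Kunita's inequality in Hilbert space \cite[Lemma 3.1]{MPR}, whose
constant does not depend on the dimension. Let $M$ be a pure-jump L\'evy
martingale whose L\'evy measure has absolute moments $m_p$, and let $Q$ be a
predictable matrix-valued process. Then for $p\in[2,6]$ and $t\le n$,
\begin{equation}\label{eq:kunita}
\E\sup_{u\le t}\Big|\int_0^uQ\,dM\Big|^p\le C(m_2^{p/2}+m_p)\int_0^t\E|Q_u|^p\,du.
\end{equation}

\begin{lem}\label{lem:gron}
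Let $X'$ be a $\nu'$-process relative to some filtration, with $\nu'$
admissible, and let $p\in[2,2s]$. Suppose that $Z=V+\int Q\,dX'$, where $V$ is
adapted and c\`adl\`ag, $Q$ is predictable, and
$|Q_t|\le C\sup_{u<t}|Z_u|+\Gamma_t$. Then
$\|Z\|_p\le C(\|V\|_p+\sup_t\|\Gamma_t\|_p)$.
\end{lem}
\begin{proof}
Assume that the right side is finite. Stop $Z$ when it leaves a large ball, and
let $z(t)=\E\sup_{u\le t}|Z_u|^p$ for the stopped process. Inequality
\eqref{eq:kunita}, with H\"older's inequality for the drift, shows that $z$ is
finite and that
$z(t)\le C(\|V\|_p^p+\sup_u\|\Gamma_u\|_p^p+\int_0^tz(u)\,du)$. Apply
Gronwall's lemma and let the ball grow.
\end{proof}

For a finite grid $\TT\subset[0,n]$ containing $0,1,\dots,n$, let
$\iota(t)=\max(\TT\cap[0,t))$. The Euler scheme $\Eu=\Eu(\TT,X')$ is defined by
\[
\Eu_t=y_0+\int_0^tf(\Eu_{\iota(u)})\,dX'_u.
\]
Let $\TT_j$ consist of the multiples of $2^{-j}$ in $[0,n]$ and the times at
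which the driver has a jump of norm greater than $\delta_j$. The next estimate
is of the type proved in \cite{DH}.

\begin{lem}\label{lem:euler}
Let $X'$ be a $\nu'$-process with $\nu'$ $j$-admissible, and let $Y'$ solve
\eqref{eq:sde} with driver $X'$. Then
$\|\Eu(\TT_j,X')-Y'\|_2\le C(j+1)(2^{-j}+\delta_j)$.
\end{lem}
\begin{proof}
The difference $Z=\Eu-Y'$ is an integral against $dX'$ whose integrand is
bounded by $C|Z_{t-}|+C|X'_{t-}-X'_{\iota(t)}|$. No jump larger than $\delta_j$
occurs in $(\iota(t),t)$, and the compensated smaller jumps are independent of
the grid. So, by \eqref{eq:scales},
\[
\|X'_{t-}-X'_{\iota(t)}\|_2\le|b-F(\delta_j)|2^{-j}+C\sigma_j2^{-j/2}.
\]
Here $\sigma_j2^{-j/2}=\delta_j$, and
\[
|F(\delta_j)|\le\delta_j\lambda(\delta_j)+\int_{\delta_j}^\infty\lambda(u)\,du
\le C(j+1)(1+2^j\delta_j).
\]
Now apply Lemma \ref{lem:gron}.
\end{proof}

Let $X^l$ be a $\nu_l$-process. Define
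$\gamma^{(\theta,l)}(\varphi)=\E H(\Eu(\TT_l,X^l))$ and
$\gamma^{(\theta,-1)}(\varphi)=0$. Couple $X^l$ with $X$ by sharing the jumps
larger than $\delta_l$. By Lemma \ref{lem:gron} and \eqref{eq:scales}, the two
exact solutions are within $C\sigma_l$ in $\|\cdot\|_2$. Together with Lemma
\ref{lem:euler} this gives
\begin{equation}\label{eq:limit}
\lim_{l\to\infty}\gamma^{(\theta,l)}(\varphi)=\gamma^{(\theta)}(\varphi).
\end{equation}

\section{Multilevel Monte Carlo and Particle Filter Methods}\label{sec:level}

\subsection{Taylor Remainders}

Given a grid $\TT$, a driver $X'$ and a perturbation $M$, define
\[
h(z)=H(\Eu(\TT,X'+zM)),\qquad
R(\TT,X',M)=h(1)-\sum_{j=0}^{\bar s}\frac{h^{(j)}(0)}{j!}.
\]
The grid does not vary with $z$. Differentiating the Euler recursion computes
$R$ at a cost proportional to the number of grid points.

\begin{lem}\label{lem:rem}
Let $l\ge1$, let $X'$ be a $\nu'$-process with $\nu'$ $(l-1)$-admissible, and
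let $\TT_{l-1}$ be its grid.
\begin{enumerate}[(i)]
\item Let $s\le2$, and let $M$ be an independent compensated compound Poisson
process with L\'evy measure $\nu_l-\nu_{l-1}$. Then
$\|R(\TT_{l-1},X',M)\|_2\le C\sigma_l^s$.
\item Let $s>2$ and $M=x\I_{[v,n]}$, with $x\in\R^r$ and $v\in(0,n]$ fixed. Then
$\|R(\TT_{l-1},X',M)\|_2\le C|x|^s$.
\end{enumerate}
\end{lem}
\begin{proof}
In this proof write $Y=\Eu(\TT_{l-1},X')$ and $W=\Eu(\TT_{l-1},X'+M)-Y$. Let
$\dot Y$ (for $s>1$) and $\ddot Y$ (for $s>2$) be the $z$-derivatives of the
scheme at $z=0$. With all integrands evaluated at $\iota(t)$,
\begin{align*}
W&=\int[f(Y+W)-f(Y)]\,dX'+\int f(Y+W)\,dM,\\
\dot Y&=\int\nabla f(Y)[\dot Y]\,dX'+\int f(Y)\,dM,\\
\ddot Y&=\int\big(\nabla f(Y)[\ddot Y]+\nabla^2f(Y)[\dot Y,\dot Y]\big)\,dX'
+2\int\nabla f(Y)[\dot Y]\,dM.
\end{align*}
Put $W^{(1)}=W-\dot Y$ and $W^{(2)}=W^{(1)}-\ddot Y/2$.

(i) The moments of $\nu_l-\nu_{l-1}$ satisfy
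$m_p\le C\delta_l^{p-2}\sigma_l^2\le C\sigma_l^p$ for $p\in[2,2s]$. So
\eqref{eq:kunita} gives $\|\int Q\,dM\|_p\le C\sigma_l\|Q\|_p$, and Lemma
\ref{lem:gron} gives $\|W\|_{2s}\le C\sigma_l$. This settles $s=1$. For $s>1$,
the integrands in the equation for $W^{(1)}$ are bounded by
$C(|W^{(1)}|+|W|^s)$ against $dX'$ and by $C|W|$ against $dM$. Hence
$\|W^{(1)}\|_2\le C(\sigma_l^s+\sigma_l^2)$. The claim follows from
$|R|\le C\sup_t(|W^{(1)}_t|+|W_t|^s)$.

(ii) Both $W$ and $\dot Y$ vanish at $\iota(v)$. Thus the $dM$ terms of the
first two equations both equal $f(Y_{\iota(v)})x\I_{[v,n]}$, and that of the
third is zero. Let $S=|W|+|\dot Y|$. Lemma \ref{lem:gron} gives
$\|S\|_{2s}\le C|x|$. The integrand for $W^{(1)}$ is bounded by
$C(|W^{(1)}|+|W|^2)$, so the same lemma with $p=s$ gives
$\|W^{(1)}\|_s\le C|x|^2$.

For any $g$ with $\|g\|_{(s)}\le C$, Taylor's formula gives
\begin{align}
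&\Big|g(Y+W)-g(Y)-\nabla g(Y)[\dot Y+\tfrac12\ddot Y]
-\tfrac12\nabla^2g(Y)[\dot Y,\dot Y]\Big|\nonumber\\
&\qquad\le C\big(|W^{(2)}|+|W^{(1)}|S+S^s\big)
\le C\big(|W^{(2)}|+|W^{(1)}|^{s/2}+S^s\big).\label{eq:taylor}
\end{align}
For the last step, if $S>1$ then $|W^{(1)}|S\le S^2\le S^s$. If $S\le1$ then
$|W^{(1)}|S\le|W^{(1)}|S^{s-2}\le|W^{(1)}|^{s/2}+S^s$ by Young's inequality. The
last two terms in \eqref{eq:taylor} have $\|\cdot\|_2$ norm at most $C|x|^s$.
With $g=f$, \eqref{eq:taylor} bounds the integrand for $W^{(2)}$, so Lemma
\ref{lem:gron} gives $\|W^{(2)}\|_2\le C|x|^s$. With $g=H$, applied to the
values at times $1,\dots,n$, it bounds $|R|$.
\end{proof}

\subsection{Unbiased Level Difference Estimation}

We treat the change of grid and the change of L\'evy measure separately.

\begin{alg}[Level difference]\label{alg:level}\leavevmode
\begin{enumerate}
\item \textbf{Input:} $l$, $\theta$ and $\varphi$.
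\item Simulate a $\nu_l$-process $X^l$. If $l=0$, return
$\Xi_0=H(\Eu(\TT_0,X^0))$. Otherwise set
$A_l=H(\Eu(\TT_l,X^l))-H(\Eu(\TT_{l-1},X^l))$.
\item If $s\le2$, write $X^l=X^{l-1}+M$, where $M$ is the compensated sum of
the jumps of norm at most $\delta_{l-1}$. Set $B_l=R(\TT_{l-1},X^{l-1},M)$.
\item If $s>2$, sample $U$ uniformly on $[0,1]$ and simulate a
$((1-U)\nu_{l-1}+U\nu_l)$-process $X'$, with its own grid $\TT_{l-1}$.
Independently sample $v$ uniformly on $(0,n]$, and $\xi_l,\xi_{l-1}$ by
Algorithm \ref{alg:jump}. Replace each of $\xi_l,\xi_{l-1}$ by $0$ if its norm
exceeds $\delta_{l-1}$. Set
\[
B_l=n\Lambda_lR(\TT_{l-1},X',\xi_l\I_{[v,n]})
-n\Lambda_{l-1}R(\TT_{l-1},X',\xi_{l-1}\I_{[v,n]}).
\]
\item \textbf{Output:} Return $\Xi_l=A_l+B_l$.
\end{enumerate}
\end{alg}

Let $\eta$ be the midpoint of $1/2$ and $1\wedge\alpha^{-1}$, so that
$\eta>1/2$, and put $\bar\kappa=\kappa\wedge\eta$.

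\begin{prop}\label{prop:level}
Under Assumption \ref{ass}, Algorithm \ref{alg:level} has expected cost at most
$C2^l$, and
\[
\E\,\Xi_l=\gamma^{(\theta,l)}(\varphi)-\gamma^{(\theta,l-1)}(\varphi),\qquad
\|\Xi_l\|_2\le C2^{-l\bar\kappa}.
\]
\end{prop}
\begin{proof}
The cost bound and the case $l=0$ are immediate. Lemma \ref{lem:euler} with
$j=l$ and $j=l-1$ gives $\|A_l\|_2\le C2^{-l\eta}$. Lemma \ref{lem:rem} bounds
$\|B_l\|_2$ by $C\sigma_l^s$ if $s\le2$ and by $C2^l\delta_l^s$ if $s>2$. By
\eqref{eq:scales}, both bounds are $C2^{-l\kappa}$. It remains to show that
\begin{equation}\label{eq:meanB}
\E B_l=\E H(\Eu(\TT_{l-1},X^l))-\E H(\Eu(\TT_{l-1},X^{l-1})).
\end{equation}
For $s=1$ this holds by definition. For $1<s\le2$, the extra term $h'(0)$ is
integrable, and it is linear in $M$ with coefficients determined by $X^{l-1}$.
Since $M$ is centred and independent of $X^{l-1}$, it has mean zero.

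Let $s>2$. Condition on the jumps larger than $\delta_{l-1}$. Their law does not
depend on $U$, and they fix the grid. Then $H(\Eu(\TT_{l-1},X'))=\Phi(\zeta)$,
where $\zeta$ is the vector of grid increments of the compensated remaining
jumps. The function $\Phi$ is bounded and $C^2$, with derivatives of polynomial
growth. Given $U=u$, the vector $\zeta$ is centred compound Poisson with L\'evy
measure $\mathsf m_u=(1-u)\mathsf m_0+u\mathsf m_1$. Here $\mathsf m_i$ is the
image of $dv\,\I_{\{|x|\le\delta_{l-1}\}}\nu_{l-1+i}(dx)$ under the map that
sends $(v,x)$ to the grid increments of $x\I_{[v,n]}$. These measures are finite
and have bounded support. We may therefore differentiate
\[
\E_u\Phi(\zeta)=e^{-\mathsf m_u(1)}\sum_{k\ge0}\frac1{k!}
\int\Phi\Big(z_1+\dots+z_k-\int z\,\mathsf m_u(dz)\Big)\,
\mathsf m_u^{\otimes k}(dz_{1:k})
\]
term by term, which gives the interpolation formula (cf.\ \cite{HPS})
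\[
\frac{d}{du}\E_u\Phi(\zeta)=\int\E_u\big[\Phi(\zeta+z)-\Phi(\zeta)
-\nabla\Phi(\zeta)[z]\big]\,(\mathsf m_1-\mathsf m_0)(dz).
\]
The measures $\nu_l$ and $\nu_{l-1}$ have the same second moments on
$\{|x|\le\delta_{l-1}\}$, so $\int z^{\otimes2}(\mathsf m_1-\mathsf m_0)(dz)=0$.
We may thus subtract $\frac12\nabla^2\Phi(\zeta)[z,z]$ inside the bracket, which
becomes $R(\TT_{l-1},X',x\I_{[v,n]})$. Integrating over $u$ and over the large
jumps gives \eqref{eq:meanB}. Lemma \ref{lem:rem}(ii) justifies the use of
Fubini's theorem.
\end{proof}

\begin{rem}[Particle filter]
Algorithm \ref{alg:level} can be run inside a coupled particle filter, as in
\cite{CFJLV,RJ}. Let each particle carry all the paths and derivatives needed
for $\Xi_l$. Resample with any potentials $\check G_k\in[1/K,K]$, and let
$\check V^i$ be the unnormalized final weights. Put
$\Xi_l^N=\sum_i\check V^i\,\Xi_l^i/\prod_k\check G_k^i$, the product being taken
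along the ancestry of particle $i$. Unnormalized particle estimates are
unbiased \cite{DM}, so $\E\,\Xi_l^N=\E\,\Xi_l$. Since $\sum_i\check V^i\le K^n$,
Cauchy--Schwarz and the same fact give
$\E(\Xi_l^N)^2\le K^n\E[\Xi_l^2/\prod_k\check G_k]\le K^{2n}\E\,\Xi_l^2$. Hence
Proposition \ref{prop:level} holds for any fixed number of particles.
\end{rem}

\section{Overall Methodology}\label{sec:method}

Suppose that $\kappa>1/2$, so that $\bar\kappa>1/2$. Sample
$\theta\sim\overline\Pi$ and, independently, a level $l\ge0$ with probability
$p_l\propto2^{-l(\bar\kappa+1/2)}$. Following \cite{M,RG}, set
$Z(\varphi)=\Xi_l/p_l$. By Proposition \ref{prop:level}, the second moment and
the expected cost of $Z(\varphi)$ are both at most
$C\sum_l2^{-l(\bar\kappa-1/2)}<\infty$. With \eqref{eq:limit} we obtain
\begin{equation}\label{eq:Z}
\E Z(\varphi)=\gamma(\varphi),\qquad \E Z(\varphi)^2\le C_0,\qquad
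\E[\text{cost}]\le C,
\end{equation}
for a constant $C_0\ge1$. We remove the bias of the ratio with a randomized
geometric series, as in \cite{MKJ}.

\begin{alg}[Unbiased estimator of $\Pi(\varphi)$]\label{alg:main}\leavevmode
\begin{enumerate}
\item \textbf{Input:} $\varphi$, $\epsilon=K^{-n}/C_0$ and
$\vartheta=(1-K^{-2n}/C_0)^{1/2}\in(0,1)$.
\item Sample $N$ with $\PP(N=j)=(1-\vartheta)\vartheta^j$, $j\ge0$.
\item Generate independent copies $Z_0(\varphi),Z_1(1),\dots,Z_N(1)$.
\item \textbf{Output:} Return
$\displaystyle T=\frac{\epsilon Z_0(\varphi)}{(1-\vartheta)\vartheta^N}
\prod_{i=1}^N(1-\epsilon Z_i(1))$.
\end{enumerate}
\end{alg}

\section{Main Theoretical Results}\label{sec:main}

We first construct the problems used in the lower bounds. Put $\rho=1/20$ and
$q_l=2^l-1$. The first lemma is the standard Gilbert--Varshamov argument.

\begin{lem}\label{lem:code}
For all large $l$ there is a set $\mathcal C_l$ of words
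$\omega=(\omega_0,\dots,\omega_{q_l})\in\{\pm1\}^{2^l}$ such that
\begin{enumerate}[(i)]
\item distinct words differ in more than $\rho2^l$ coordinates;
\item any $\lfloor\rho2^l\rfloor$ coordinates of a uniformly chosen word are
independent fair signs.
\end{enumerate}
\end{lem}
\begin{proof}
Identify signs with elements of $\mathbb F_2$. Let $k=2^{l-1}$ and take the code
$\{(z,Az):z\in\mathbb F_2^k\}$, with $A$ a uniform $k\times k$ matrix. Its dual
is $\{(A^{\top}z,z)\}$. A given nonzero word lies in each of these with
probability at most $2^{-k}$. The binary entropy of $\rho$ is below $0.3$, so at
most $2^{0.6k}$ words have weight at most $\rho2^l$. Hence, for some $A$,
neither code contains a nonzero word of such weight. For the code this is (i).
For the dual it says that every nonempty product of at most $\rho2^l$ distinct
coordinates has mean zero, which is (ii).
\end{proof}

Next we encode a sign in a planar jump law, in a way that low moments do not
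detect.

\begin{lem}\label{lem:poly}
There are symmetric probability measures $\pi_+,\pi_-$ on the unit circle, with
disjoint supports and equal moments up to order $J$, a number $\lambda_0>0$, and
$g\in C_c^\infty(\R^2)$ with $|g|\le1$, such that the compound Poisson variables
$S_\pm$ with L\'evy measures $\lambda_0\pi_\pm$ satisfy
$\PP(g(S_\pm)=\pm1)\ge1-\rho/16$.
\end{lem}
\begin{proof}
Let $\pi_+$ be uniform on the $2J$-th roots of unity, and let $\pi_-$ be its
rotation by one radian. Both integrate trigonometric polynomials of degree less
than $2J$ exactly, so their moments agree. The values of $S_+$ are algebraic
numbers, and those of $S_-$ are algebraic multiples of the transcendental number
$e^{\mathrm i}$. The two countable ranges therefore meet only at $0$. By the
central limit theorem, $\PP(S_\pm=0)\to0$ as $\lambda_0\to\infty$. So for large
$\lambda_0$ there are disjoint finite sets $E_\pm$ with
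$\PP(S_\pm\in E_\pm)\ge1-\rho/16$. Choose $g$ equal to $\pm1$ on $E_\pm$.
\end{proof}

Fix $c_0\in(0,1]$ with $2\lambda_0c_0^\alpha\le K$. Let $I$ be a finite set of
large levels and let $d\ge\sum_{l\in I}2q_l$. Choose mutually orthogonal
coordinate planes in $\R^d$, indexed by $(l,i)$ with $l\in I$ and
$1\le i\le q_l$. Write $x_{l,i}\in\R^2$ for the component of $x$ in plane
$(l,i)$. For $\boldsymbol\omega=(\omega^l)_{l\in I}\in\prod_{l\in I}\mathcal C_l$,
define
\[
\nu^{\boldsymbol\omega}=\lambda_0\sum_{l\in I}\sum_{i=1}^{q_l}
\big(\text{the law }\pi_{\omega_i^l},\text{ dilated by }c_0\delta_l
\text{ and placed in plane }(l,i)\big).
\]
The coordinate $\omega_0^l$ has no plane. It is the hidden bit of level $l$. All
jumps have norm at most one, and
\[
\lambda(u)\le\lambda_0\sum_{l:\,c_0\delta_l>u}2^l\le2\lambda_0(c_0/u)^\alpha\le Ku^{-\alpha}.
\]
By Lemma \ref{lem:poly}, the free information of Definition \ref{def:alg} is the
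same for every $\boldsymbol\omega$.

Take $b=0$, $y_0=0$ and $f_\theta=I_d$, so that $Y=X$. Let $\theta$ be uniform on
$\{\pm1\}$ and $\varphi(\theta,y)=\theta$. Given $\psi$ with
$\|\psi\|_{(s)}\le1/2$, set $G_1^{(\theta)}=(1+\theta\psi)/2$, and
$G_k^{(\theta)}=1/2$ for $k\ge2$. This problem belongs to $\mathcal M_d$, and
\begin{equation}\label{eq:post}
\Pi(\varphi)=\E_{\boldsymbol\omega}\psi(X_1).
\end{equation}

\begin{lem}\label{lem:hide}
Fix $\psi$ and any algorithm, and let $\boldsymbol\omega$ be uniform. For
$l\in I$ put $k_l=\lfloor\rho2^l\rfloor-1$. Then $\omega_0^l$ is a fair sign,
independent of $(\I_{\{\tau\le k_l\}},T\I_{\{\tau\le k_l\}})$.
\end{lem}
\begin{proof}
A draw from $\mu_u$ can be produced by choosing a plane $(l',i)$ from a law that
does not depend on $\boldsymbol\omega$, reading $\omega_i^{l'}$, and sampling
$\pi_{\omega_i^{l'}}$. Condition on all the randomness other than $\omega^l$,
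and interrupt the algorithm if it asks for more than $k_l$ draws. What remains
is a decision tree that reads at most $k_l$ of
$\omega_1^l,\dots,\omega_{q_l}^l$. Each leaf is an event that prescribes at most
$k_l$ of these coordinates. By Lemma \ref{lem:code}(ii), $\omega_0^l$ is fair
given the leaf.
\end{proof}

The main step is to read all the hidden bits with one smooth function.

\begin{lem}\label{lem:decode}
There is $c_1>0$, independent of $I$ and $d$, and a function $\psi$ on $\R^d$
with $\|\psi\|_{(s)}\le1/2$, such that for every $\boldsymbol\omega$
\[
\Big|\E_{\boldsymbol\omega}\psi(X_1)-c_1\sum_{l\in I}2^{-l\kappa}\omega_0^l\Big|
\le\sum_{l\in I}e^{-cq_l}.
\]
\end{lem}
\begin{proof}
\emph{Step 1: one level.} For $\omega\in\mathcal C_l$ define
\[
w_\omega(x)=\frac1{q_l}\sum_{i=1}^{q_l}
\Big(1-\omega_i\,g\Big(\frac{x_{l,i}}{c_0\delta_l}\Big)\Big).
\]
Every summand is non-negative, and where $\omega_i\ne\omega_i'$ the summands of
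$w_\omega$ and $w_{\omega'}$ add up to $2$. Distinct words differ in at least
$\rho q_l/2$ of the coordinates $1,\dots,q_l$. Hence
$w_\omega+w_{\omega'}\ge\rho$ everywhere, and the closed sets
$\{w_\omega\le\rho/3\}$ are disjoint. Fix a smooth $\chi:\R\to[0,1]$ equal to
$1$ on $(-\infty,\rho/4]$ and to $0$ on $[\rho/3,\infty)$, and put
\[
\psi_l=\sum_{\omega\in\mathcal C_l}\omega_0\,\chi(w_\omega).
\]
The terms have disjoint supports, and $\psi_l=\omega_0$ on
$\{w_\omega\le\rho/4\}$.

The summands of $w_\omega$ depend on orthogonal planes. Therefore
$|\nabla w_\omega|\le C/(\delta_l\sqrt{q_l})$, and
$|\nabla^jw_\omega|\le C/(q_l\delta_l^j)$ for $j=2,3$. Since $q_l\ge2^{l-1}$ and
$\delta_l\le\sigma_l$, the chain rule gives
\begin{equation}\label{eq:deriv}
|\psi_l|\le1,\qquad|\nabla\psi_l|\le\frac C{\sigma_l},\qquad
|\nabla^2\psi_l|\le\frac C{\sigma_l^2},\qquad
|\nabla^3\psi_l|\le\frac C{\sigma_l^2\delta_l}.
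\end{equation}

\emph{Step 2: all levels.} Let $\Psi=\sum_{l\in I}2^{-l\kappa}\psi_l$. Since
$\kappa>0$, we have $|\Psi|\le C$. Let $\mathcal T$ be the set on which every
$\psi_l$ equals $\pm1$. We claim that some function $\widetilde\Psi$ agrees with
$\Psi$ on $\mathcal T$ and satisfies $\|\widetilde\Psi\|_{(s)}\le C$. We use
\eqref{eq:scales} and \eqref{eq:deriv} in three cases.

If $1<s<2$, then $|\nabla\Psi|\le C\sum_l\sigma_l^{s-1}\le C$, and
\[
|\nabla\Psi(x)-\nabla\Psi(y)|
\le C\sum_l\big(\sigma_l^{s-1}\wedge\sigma_l^{s-2}|x-y|\big)\le C|x-y|^{s-1}.
\]
The last bound follows by splitting the sum at $\sigma_l=|x-y|$ into two
geometric series. Take $\widetilde\Psi=\Psi$.

If $2\le s\le3$, then $|\nabla\Psi|\le C\sum_l\sigma_l\le C$. The Hessian of
$\Psi$ is block diagonal. Block $l$ has norm at most $C\delta_l^{s-2}$ and
Lipschitz constant at most $C\delta_l^{s-3}$. So the Hessian is bounded, and
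\[
|\nabla^2\Psi(x)-\nabla^2\Psi(y)|
\le C\max_l\delta_l^{s-2}\big(1\wedge|x-y|/\delta_l\big)\le C|x-y|^{s-2}.
\]
Again take $\widetilde\Psi=\Psi$.

If $s=1$, let $x,y\in\mathcal T$ with $\Psi(x)\ne\Psi(y)$, and let $l$ be the
first level with $\psi_l(x)\ne\psi_l(y)$. Then $2\le C|x-y|/\sigma_l$, so
\[
|\Psi(x)-\Psi(y)|\le2\sum_{j\ge l}\sigma_j\le C\sigma_l\le C|x-y|.
\]
Extend $\Psi|_{\mathcal T}$ to $\R^d$ with the same Lipschitz constant, by
McShane's formula, and truncate at $\pm\sup|\Psi|$. This gives $\widetilde\Psi$.

Set $\psi=c_1\widetilde\Psi$, with $c_1$ so small that $\|\psi\|_{(s)}\le1/2$ and
$c_1\sum_{l\ge0}2^{-l\kappa}\le1/2$.

\emph{Step 3: the expectation.} Under $\nu^{\boldsymbol\omega}$, the components
of $X_1$ in different planes are independent, and the one in plane $(l,i)$ has
the law of $c_0\delta_lS_{\omega_i^l}$. So the summands of $w_{\omega^l}(X_1)$
are independent, are at most $2$, and are nonzero with probability at most
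$\rho/16$. By Hoeffding's inequality,
$\PP(w_{\omega^l}(X_1)>\rho/4)\le e^{-\rho^2q_l/128}$. Outside the union of these
events, $X_1\in\mathcal T$ and $\psi(X_1)=c_1\sum_l2^{-l\kappa}\omega_0^l$. On
the union, the two sides differ by at most one.
\end{proof}

\begin{theorem}[Threshold for unbiased inference]\label{thm:ub}
Let $\kappa$ and $s^*$ be as in \eqref{eq:kappa}.
\begin{enumerate}[(i)]
\item If $s>s^*(\alpha)$, then for every problem in $\mathcal M$, Algorithm
\ref{alg:main} satisfies $\E T=\Pi(\varphi)$ and $\E T^2\le C$, and its expected
cost is at most $C$.
\item If $s\le s^*(\alpha)$ and $d\ge C$, then every algorithm with
$\E T=\Pi(\varphi)$ throughout $\mathcal M_d$ satisfies
\[
\sup_{\mathcal M_d}\E T^2\cdot\sup_{\mathcal M_d}\E\tau\ge
\begin{cases}c\,d^{1-2\kappa},&s<s^*(\alpha),\\
c\log^2d,&s=s^*(\alpha),\end{cases}
\]
whenever both suprema are finite.
\end{enumerate}
Since $|\Pi(\varphi)|\le K$, an unbiased algorithm with bounded variance and
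bounded expected cost on $\mathcal M$ exists if and only if $s>s^*(\alpha)$.
\end{theorem}
\begin{proof}
(i) By \eqref{eq:Z} and $\gamma(1)\ge K^{-n}$,
\[
\E(1-\epsilon Z(1))^2\le1-2\epsilon K^{-n}+\epsilon^2C_0=\vartheta^2.
\]
Hence $\E T^2\le\epsilon^2C_0(1-\vartheta)^{-1}\sum_j\vartheta^j\le C$. Also
$|1-\epsilon\gamma(1)|\le\vartheta$, so
$\E T=\epsilon\gamma(\varphi)\sum_j(1-\epsilon\gamma(1))^j=\Pi(\varphi)$. The
expected cost is at most $C(1+\E N)\le C$.

(ii) Let $L$ be the largest integer with $2^{L+2}\le d$, and let
$I=\{\lceil L/2\rceil,\dots,L\}$. Take $\psi$ from Lemma \ref{lem:decode}. For
large $d$, the error in that lemma is at most $c_12^{-L\kappa}/2$. Let
$\boldsymbol\omega$ be uniform, and include it in the expectations. The bits
$\omega_0^l$ are independent fair signs. So unbiasedness and \eqref{eq:post}
give $\E[\omega_0^lT]\ge c_12^{-l\kappa}/2$ for each $l\in I$. By Lemma
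\ref{lem:hide}, $\E[\omega_0^lT\I_{\{\tau\le k_l\}}]=0$. Therefore
\[
\E\big[|T|\I_{\{\tau>k_l\}}\big]\ge\tfrac12c_12^{-l\kappa},\qquad l\in I.
\]
Multiply by $2^{l/2}$ and sum. Since $k_l\ge c2^l$, we have
$\sum_l2^{l/2}\I_{\{\tau>k_l\}}\le C\sqrt\tau$, and so
\[
\sum_{l\in I}2^{l(1/2-\kappa)}\le C\,\E\big[|T|\sqrt\tau\big]
\le C\big(\E T^2\cdot\E\tau\big)^{1/2}.
\]
The left side is at least $c\,d^{1/2-\kappa}$ if $\kappa<1/2$, and at least
$L/2$ if $\kappa=1/2$.
\end{proof}

We now allow bias. Let
\[
e_m=\inf\ \sup_{\mathcal M}\|T-\Pi(\varphi)\|_2,
\]
where the infimum is over the algorithms with $\E\tau\le m$ throughout
$\mathcal M$.

\begin{theorem}[Minimax error]\label{thm:minimax}
For all large integers $m$,
\[
\begin{array}{ll}
c\,m^{-\kappa}\le e_m\le C\,m^{-\kappa},&\text{if }s<s^*(\alpha),\\[2pt]
c\,m^{-1/2}\le e_m\le C\,m^{-1/2}\log m,&\text{if }s=s^*(\alpha),\\[2pt]
c\,m^{-1/2}\le e_m\le C\,m^{-1/2},&\text{if }s>s^*(\alpha).
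\end{array}
\]
The upper bounds are attained with expected total cost at most $m$. The lower
bounds hold already for problems of dimension at most $Cm$.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} It suffices to achieve cost $Cm$ and then rescale $m$. If
$\kappa>1/2$, average $m$ runs of Algorithm \ref{alg:main}. Otherwise
$\bar\kappa=\kappa$, and we use MLMC \cite{G}. Let $L=\lfloor\log_2m\rfloor$. For
each $l\le L$ average $N_l$ independent copies of $\Xi_l$, each with its own
$\theta\sim\overline\Pi$, and let $\widehat\gamma(\varphi)$ be the sum of the
averages. By Proposition \ref{prop:level} and \eqref{eq:limit}, its mean square
error is at most $C(2^{-2L\kappa}+\sum_l2^{-2l\kappa}/N_l)$ and its expected cost
is at most $C\sum_l2^lN_l$. Take
$N_l=\lceil2^{(L-l)(\kappa+1/2)}\rceil$ if $\kappa<1/2$, and
$N_l=\lceil2^{L-l}/L\rceil$ if $\kappa=1/2$. The cost is then at most $C2^L$, and
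the mean square errors are at most $C2^{-2L\kappa}$ and $CL^22^{-L}$
respectively. Finally,
$T=\widehat\gamma(\varphi)/\max\{\widehat\gamma(1),K^{-n}\}$ satisfies
\[
|T-\Pi(\varphi)|\le K^n\big(|\widehat\gamma(\varphi)-\gamma(\varphi)|
+K|\widehat\gamma(1)-\gamma(1)|\big).
\]

\emph{The lower bound $m^{-\kappa}$.} Take $I=\{l\}$, where $l$ is the least
level with $k_l\ge2m$, and take $d=2q_l\le Cm$. Let $\boldsymbol\omega$ be
uniform. By Markov's inequality $\PP(\tau\le k_l)\ge1/2$. Given this event,
$\omega_0^l$ is a fair sign independent of $T$, by Lemma \ref{lem:hide}. Hence
$\E(T-c_12^{-l\kappa}\omega_0^l)^2\ge c_1^22^{-2l\kappa}/2$. By Lemma
\ref{lem:decode} and \eqref{eq:post}, for some $\boldsymbol\omega$ the error is
at least $c_12^{-l\kappa}/\sqrt2-e^{-cq_l}\ge c\,m^{-\kappa}$.

\emph{The lower bound $m^{-1/2}$.} This is the usual two-point argument. Use the
problem of \eqref{eq:post} with $d=2$, with $\psi=c_2\,g(\cdot/c_0)$ for a small
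constant $c_2$, and with L\'evy measure
$\lambda_0(\pi_-\cos^2t+\pi_+\sin^2t)$ dilated by $c_0$. The free information
does not depend on $t$. As $t$ goes from $0$ to $\pi/2$, the target changes by
at least $c_2$. Put $N=\lceil16\sqrt m\,\rceil$. Then two values $t_0,t_1$ at
distance $\pi/(2N)$ have targets $\Pi_0,\Pi_1$ with
$D=|\Pi_0-\Pi_1|\ge c_2/N$.

The two laws of a single draw have Hellinger affinity $\cos(\pi/(2N))$. So the
laws of $4m$ draws are at total variation distance at most
$(1-\cos^{8m}(\pi/(2N)))^{1/2}\le\pi\sqrt m/N<1/4$. Suppose that the error were
at most $D/8$ for both problems. Then the disjoint events
$\{\tau\le4m,\ |T-\Pi_i|<D/2\}$, $i=0,1$, would have probability at least
$11/16$ under $t_i$. This would force a total variation distance of at least
$3/8$. Hence $e_m\ge c\,m^{-1/2}$.
\end{proof}

\begin{rem}\leavevmode
\begin{enumerate}[(i)]
\item For $s=1$ and $\alpha>1$, Theorem \ref{thm:minimax} gives the exponent
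$1/\alpha-1/2$ of \cite{DH}. The jumps in the hard problems with $I=\{l\}$ have
isotropic covariance. So it is the dimension, and not a lack of ellipticity,
that prevents the better rate of \cite{D} from holding uniformly.
\item Lemma \ref{lem:hide} uses only that a query reads at most one coordinate of
$\boldsymbol\omega$. The bound $m^{-\kappa}$ and Theorem \ref{thm:ub}(ii)
therefore persist if the algorithm may also ask for $\nu(\{x\})$, at points of
its choice, at the price of one draw.
\item The lower bounds concern growing dimension. They do not exclude faster
methods in a fixed dimension, or methods that exploit a formula for $\nu$.
\item At $s=s^*(\alpha)$, Theorem \ref{thm:ub} settles the existence of unbiased
estimators, but we do not know whether the logarithm in Theorem
\ref{thm:minimax} is needed. We have not optimized the constants, which grow
exponentially with $n$.
\end{enumerate}
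\end{rem}

\section{An Example}\label{sec:ex}

Consider the truncated stable measure given in polar coordinates by
$u^{-1-\alpha}\I_{(0,1]}(u)\,du\,\varsigma(dz)$, where $\varsigma$ is a finite
measure on the unit sphere of $\R^r$. Assumption \ref{ass}(ii) holds, with
$b=0$, when the mass of $\varsigma$ is at most $\alpha K$. The experiment of
\cite{RJ} uses the symmetric case with $r=1$ and $\alpha=1/2$, where Lipschitz
regularity is enough. The table shows what our theorems give for larger
$\alpha$. Its entries are exact values from \eqref{eq:kappa}; we report no
simulations.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
$\alpha$&$1$&$6/5$&$4/3$&$3/2$&$9/5$\\\hline
Threshold $s^*(\alpha)$&$1$&$3/2$&$2$&$9/4$&$27/10$\\\hline
Error exponent $\kappa\wedge\frac12$, $s=1$&$1/2$&$1/3$&$1/4$&$1/6$&$1/18$\\\hline
Error exponent $\kappa\wedge\frac12$, $s=2$&$1/2$&$1/2$&$1/2$&$1/3$&$1/9$\\\hline
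Error exponent $\kappa\wedge\frac12$, $s=3$&$1/2$&$1/2$&$1/2$&$1/2$&$1/2$\\\hline
\end{tabular}
\end{center}

At $\alpha=3/2$, for instance, guaranteeing error $\varepsilon$ on
$\mathcal M$ takes of order $\varepsilon^{-6}$ draws when $s=1$ and
$\varepsilon^{-3}$ draws when $s=2$. As soon as $s>9/4$, a total cost of order
$\varepsilon^{-2}$ suffices, with no bias.

\end{document}
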